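# Reflected Schrödinger Bridges Need Not Converge as the Noise Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected Schrödinger bridges generate data inside a bounded domain, and part of their appeal is their proximity to optimal transport at small noise. Approximate iterative proportional fitting (IPF) is known to approach the bridge at each fixed noise level. We show that on general smooth domains this guarantee cannot be upgraded to convergence to an optimal transport plan. In every dimension $d\ge2$, we construct a bounded, centrally symmetric, non-convex $C^\infty$ domain and smooth positive marginals for which the Schrödinger bridge of reflected Brownian motion has no zero-noise limit. For suitable marginals, a fraction of the mass arbitrarily close to one changes its destination infinitely often. The failure survives small smooth perturbations of the marginals in total variation, occurs with the uniform prior, and passes to all approximate IPF iterates whose marginals are sufficiently accurate in total variation. The construction places the same small bends at different spacings along two competing shortest paths. We compare the paths through Neumann heat kernel bounds that remain valid where the boundary curvature vanishes.

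## 1 Introduction

A Schrödinger bridge connects two distributions by the diffusion closest in relative entropy to a reference process. For Brownian motion in Euclidean space and regular marginals, its endpoint coupling converges to the quadratic optimal transport (OT) plan as the noise $\varepsilon$ tends to zero (Mikami, 2004; Léonard, 2012). The noise can therefore be treated as an accuracy parameter: all sufficiently small values give nearly the same pairing of data and prior.

For constrained data, Deng et al. (2024) use a reflected reference process on an arbitrary smooth bounded domain, and their experiments include non-convex shapes. Their Theorem 2 bounds the distance between the approximate IPF iterates and the bridge coupling $\pi^\varepsilon_\star$ at fixed $\varepsilon$, with constants that deteriorate as $\varepsilon\to0$. A natural improvement would let the number of iterations grow, let the marginal errors shrink, and conclude convergence to an OT plan. On a non-convex domain there can be many such plans, but one might expect the noise to select one.

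We show that this improvement is impossible under their assumptions, even with zero drift and exact projections. Theorem 1 constructs a smooth domain in which two families of routes have equal lengths, while the ratio of their heat kernels has both $0$ and $\infty$ as limit points. Theorem 2 deduces that the bridge has no limit when the marginals are nearly symmetric and put enough mass on four fixed balls. It covers every coupling of Schrödinger form with such marginals, so it also applies to approximate IPF. For exactly symmetric marginals of this kind, the bridge moreover stays away from entropic OT with the squared geodesic cost along a sequence of noise levels (Proposition 2). None of this contradicts the guarantee at fixed $\varepsilon$.

## 2 Related Works

**Constrained Generation.** Reflected bridges were introduced by Caluya and Halder (2021), and reflected diffusion models by Lou and Ermon (2023). Deng et al. (2024) and Häggbom et al. (2026) give scalable training methods. On bounded convex domains, Nilsson and Nyquist (2025) prove that the rescaled cost of reflected Brownian motion converges uniformly to $\frac12|x-y|^2$. Since the quadratic OT plan is unique for absolutely continuous marginals, a counterexample with this reference process requires a non-convex domain.

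**Zero-Noise Selection.** For a fixed continuous cost, limit points of entropic plans are optimal (Bernton et al., 2022). Selection of one plan is known for finite problems (Cominetti and San Martín, 1994) and, under regularity conditions, for the Euclidean distance cost (Nutz and Zhong, 2026). The closest negative result is due to Gwóźdź (2026), who obtains non-convergence for a designed Lipschitz cost on the Cantor group with Haar marginals. Her proof alternates scales and uses symmetry to reach a $2\times2$ problem. We share both ideas, and the first goes back to work on Gibbs states (van Enter and Ruszel, 2007; Chazottes and Hochman, 2010). In our setting the cost cannot be prescribed, since it must come from Brownian motion in a smooth Euclidean domain. We also obtain an open set of smooth marginals and an almost complete exchange of mass.

**Short-Time Heat Kernels.** Along a strictly convex obstacle, the logarithm of the Neumann heat kernel has an Airy correction of order $\varepsilon^{-1/3}$. It was predicted by Buslaev and established under non-degeneracy conditions by Ikeda and Kusuoka (1988) and Hsu (1989). Our two routes agree in this term as well, and the oscillation comes from flat points excluded by those results. Neel and Sacchelli (2020) study degenerate Brownian bridges between two fixed points of a manifold without boundary. We need a degeneracy on an open set of pairs of points, which is possible because shortest paths merge along a boundary.

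## 3 Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded and connected with $C^\infty$ boundary, and let $d_\Omega$ be the shortest-path distance in $\overline\Omega$. The reference process is

$$\mathrm d\mathbf x_t=\sqrt\varepsilon\,\mathrm d\mathbf w_t+\mathbf n(\mathbf x_t)\,\mathrm d\mathbf L_t,\qquad t\in[0,1],$$

where $\mathbf n$ is the inner normal and $\mathbf L$ is the boundary local time. The marginals $\mu_\star,\nu_\star$ have smooth positive densities on $\overline\Omega$. Thus Assumptions 1–3 of Deng et al. (2024) hold.

Let $p_t$ be the Neumann heat kernel of $\frac12\Delta$. It is symmetric, positive and smooth up to the boundary. For $0<t\le1$ it satisfies (Davies, 1989; Gyrya and Saloff-Coste, 2011)

$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}.\tag{1}$$

The cost is $c_\varepsilon=-\log p_\varepsilon$. We call a probability measure an *$\varepsilon$-Schrödinger coupling* if it has the form

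$$\pi(\mathrm dx,\mathrm dy)=e^{\varphi(x)+\psi(y)}p_\varepsilon(x,y)\,\mathrm dx\,\mathrm dy\tag{2}$$

with real-valued measurable $\varphi,\psi$. The endpoint law $\pi_\star^\varepsilon$ of the dynamic bridge $\mathbb P_\star^\varepsilon$ has this form (Léonard, 2014). So does every iterate of static approximate IPF (Deng et al., 2024, Algorithm 2), once the perturbed marginal densities are absorbed into the potentials.

We also need the Airy constant

$$\lambda=\min\Big\{\int_0^\infty\big(\tfrac12\phi'^2+u\phi^2\big)\,\mathrm du:\ \int_0^\infty\phi^2=1\Big\}>0.$$

The minimizer is a multiple of $\mathrm{Ai}(2^{1/3}(u-\lambda))$. By scaling, for $a\ge0$,

$$\int_0^\infty\Big(\frac{\varepsilon^2}2f'^2+auf^2\Big)\mathrm du\ge\lambda(\varepsilon a)^{2/3}\int_0^\infty f^2\,\mathrm du.\tag{3}$$

## 4 A Smooth Domain with an Oscillating Cost

For $j\ge1$, set $m_j=2^{6^j}$ and $\varepsilon_j=e^{-m_j}$.

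**Theorem 1 (Oscillation of the Cost).** *For every $d\ge2$ there are a bounded connected $C^\infty$ domain $\Omega=-\Omega\subset\mathbb R^d$, closed balls $U,V$ of radius $r>0$, and $c_0>0$ with the following properties. The concentric balls $U',V'$ of radius $2r$ and their negatives are four disjoint subsets of $\Omega$. For all large $j$ and all $x\in U'$, $y\in V'$,*

$$d_\Omega(x,y)=d_\Omega(x,-y),\qquad(-1)^j\log\frac{p_{\varepsilon_j}(x,y)}{p_{\varepsilon_j}(x,-y)}\ge c_0\log^3\frac1{\varepsilon_j}.$$

*For $d=2$, the domain is simply connected.*

We work in $\mathbb R^2=\mathbb C$, writing $z=z_1+iz_2$. Appendix A.3 treats $d\ge3$.

### 4.1 Two arrangements of the same bends

Fix $\chi\in C^\infty(\mathbb R)$ that is positive on $(0,1)$, zero elsewhere, symmetric about $\frac12$, nondecreasing on $[0,\frac12]$, and of integral one. A *bend* of angle $\theta$ and length $w$ is an arc that turns clockwise with curvature $\theta w^{-1}\chi(s/w)$, where $s\in[0,w]$ is arclength. Put

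$$\theta_j=\sqrt{\varepsilon_j},\qquad N_j=m_j^6=m_{j+1},\qquad\ell_j=m_j^{-9},\qquad w_j=m_j^{-18}.$$

Then

$$N_j\ell_j^{1/3}=m_j^3,\qquad N_jw_j^{1/3}=1,\qquad\sum_{n<j}N_n\le2m_j.\tag{4}$$

Both $\Theta=\sum_jN_j\theta_j$ and $\sum_jN_j(\ell_j+w_j)$ are less than $1/100$.

A *block* of level $j$ consists of straight segments of lengths $t_0,\dots,t_{N_j}\ge0$, separated by $N_j$ bends of angle $\theta_j$ and length $w_j$. All pieces are joined with matching tangents. We use two blocks at each level.

- The *spread* block has $t_0=t_{N_j}=\ell_j/2$ and all other $t_n=\ell_j$.
- The *packed* block has the same values of $\sum t_n$ and $\sum t_ne^{-in\theta_j}$, but at most three nonzero $t_n$. It exists by Carathéodory's theorem in the plane.

Given an initial point and direction, the two blocks have the same terminal point, terminal direction and length. They contain the same bends, so they also have the same value of $\int\kappa^{2/3}\,\mathrm ds$, where $\kappa\ge0$ denotes curvature.

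### 4.2 The domain and its routes

Define curves $\Sigma^+$ and $\Sigma^-$ by joining, in order:

1. an incoming half-line with direction $e^{9\pi i/8}$;
2. a bend of angle $\pi/4$ and length $1$;
3. a segment of length $4$;
4. blocks of levels $1,2,\dots$, followed by their limit point;
5. a bend of angle $\pi/2-\Theta$ and length $1$;
6. an outgoing half-line, whose direction is $e^{3\pi i/8}$.

In $\Sigma^+$ the even blocks are packed and the odd blocks are spread. In $\Sigma^-$ these roles are reversed. The curves coincide outside piece 4.

On block $j$, the $n$th derivative of the curvature is at most $C_ne^{-m_j/2}m_j^{18(n+1)}$ in absolute value, which tends to zero as $j\to\infty$. Hence both curves are $C^\infty$, including at the limit point. Each turns through $3\pi/4$ and bounds a closed convex set $K^\pm$ on its right.

The direction of travel is $-1$ at one point of piece 2 and $i$ at one point of piece 5. Translate the curves so that these points are $A$ and $iB$, with $A,B$ real. Integrating the unit tangent between them gives

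$$B>0,\qquad A-B\ge4\big(\cos\tfrac\pi8-\sin\tfrac\pi8\big)-2>0.$$

The sets $K^\pm$ lie in the closed first quadrant and meet the axes only at $A$ and $iB$. The open chord between these points is interior to $K^\pm$, and $1+i$ is a recession direction. Therefore

$$\{t(1+i):t\ge B\}\subset\operatorname{int}K^\pm.\tag{5}$$

The four *obstacles* $K^+,\ iK^-,\ -K^+,\ -iK^-$ are at positive distance from each other because $A\ne B$. Their complement $D$ has four arms, one along each half-axis.

Over $[A,\infty)$, the lower boundary of $K^\pm$ is the graph of a convex function $h$ with $h(A)=h'(A)=0$. Choose a closed disc

$$U'\subset\{z_1>A,\ 0<z_2<h(z_1)\}$$

of radius $2r\le1$, and put $V'=iU'$. Let $U,V$ be the concentric discs of radius $r$.

Take $R$ so large that $U'$ and pieces 2–5 lie in $\{|z|<R-2\}$. Define $\Omega$ by rounding the eight corners of $D\cap\{|z|<R+1\}$, invariantly under multiplication by $i$ and outside $\{|z|\le R\}$. Then $\Omega=-\Omega$ is a smooth Jordan domain contained in $D$. The domain $i\Omega$ is given by the same construction with $K^+$ and $K^-$ exchanged.

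For $x\in U'$, the function $t\mapsto h(t)+h'(t)(x_1-t)$ increases from $0$ to $h(x_1)$ on $[A,x_1]$. Hence the tangent line at some point $q(x)$ of piece 2 passes through $x$. The height of $q(x)$ is bounded away from zero, uniformly in $x$.

For $x,y\in U'$, the *route* from $x$ to $iy$ is the $C^1$ curve

$$x\ \xrightarrow{\text{segment}}\ q(x)\ \xrightarrow{\ \partial K^+\ }\ iB\ \xrightarrow{\text{segment}}\ iA\ \xrightarrow{\ \partial(iK^-)\ }\ iq(y)\ \xrightarrow{\text{segment}}\ iy.$$

Let $L(x,y)$ be its length and let $I(x,y)=\int\kappa^{2/3}\,\mathrm ds$ along it. Splitting the route at $A$ and $iA$ shows that both quantities are symmetric in $x,y$. By Section 4.1, they are unchanged when $K^+$ and $K^-$ are exchanged. Rotation and symmetry of the kernel give

$$p_\varepsilon^\Omega(x,-iy)=p_\varepsilon^{i\Omega}(y,ix),\tag{6}$$

and the same identity holds for distances. It therefore suffices to estimate the cost of one type of route.

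### 4.3 The cost of a route

Write

$$M_\varepsilon(L,I)=\frac{L^2}{2\varepsilon}+\lambda\Big(\frac L\varepsilon\Big)^{1/3}I$$

for the two leading terms in Hsu's formula. Let $\bar\kappa$ be one plus the maximal curvature of $\Sigma^\pm$.

Each end segment of a route, and each half of its middle segment, lies on a tangent line of one obstacle. Fix $\delta\in(0,1)$ such that each of these segments is more than $2\delta$ from the other three obstacles, and the obstacles are more than $2\delta$ apart.

The next two lemmas hold for all small $\varepsilon$, uniformly in $x,y\in U'$. They apply equally to $i\Omega$, with $K^+$ and $K^-$ exchanged.

**Lemma 1 (Lower Bound on the Cost).** *Let $K\subset K^+$ be closed, convex and within Hausdorff distance $\delta/2$ of $K^+$. Suppose that $\partial K$ is $C^1$ and piecewise $C^2$, has curvature at most $\bar\kappa$, and agrees with $\Sigma^+$ outside one block. Let $L_K,I_K$ be the length and curvature integral of the route with $\partial K$ in place of $\partial K^+$. Then*

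$$c_\varepsilon(x,iy)\ge M_\varepsilon(L_K,I_K)-C\log(1/\varepsilon).$$

*Moreover, $d_\Omega(x,iy)=L(x,y)$.*

**Lemma 2 (Upper Bound on the Cost).** *Let $b:[0,L]\to[0,\bar\kappa]$ dominate the curvature of the route. Suppose that $[0,L]$ splits into $k\le\varepsilon^{-1/2}$ intervals, inside each of which $b$ is continuous and monotone. Then*

$$c_\varepsilon(x,iy)\le M_\varepsilon\Big(L,\int_0^Lb^{2/3}\,\mathrm ds\Big)+Ck\log(1/\varepsilon).$$

Lemma 1 uses the weighted energy method of Davies (1989). Lemma 2 uses the logarithmic transformation of stochastic control (Fleming, 1978), tested against a thin cloud of paths with an Airy profile. The proofs are in Appendix A. The freedom to choose $K$ and $b$ lets these bounds distinguish the two arrangements of bends.

**Proof of Theorem 1 for $d=2$.** Equality of the distances follows from Lemma 1 and (6). Fix a large $j$ and drop it from the notation, so that $\log(1/\varepsilon)=m$ and $\theta^{2/3}=\varepsilon^{1/3}$.

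*Suppose block $j$ of the route is packed.* Its bends form at most four uninterrupted runs. Set $b=\|\chi\|_\infty\theta/w$ on these runs, $b=\sqrt\varepsilon$ on all later blocks, and $b=\kappa$ elsewhere. For large $j$ this dominates the curvature. By (4),

$$\int b^{2/3}\le I+C\theta^{2/3}Nw^{1/3}+\varepsilon^{1/3}\le I+C\varepsilon^{1/3}.$$

The number of monotone pieces is at most $C+\sum_{n<j}(3N_n+1)\le Cm$. Lemma 2 gives

$$c_\varepsilon(x,iy)\le M_\varepsilon(L,I)+Cm^2.\tag{7}$$

*Suppose block $j$ is spread.* Divide it into $N$ symmetric cells, each consisting of a bend between two segments of length $\ell/2$. Replace each cell by the circular arc with the same endpoints and end tangents. The new curve bounds a convex set $K$.

To see that $K\subset K^+$, write a cell as the graph of an even concave function $F$ over its chord $[-\tau,\tau]$. On $[0,\tau]$, the derivative of $\sin\arctan|F'|$ is the curvature, which is nonincreasing. This function is therefore concave. For the circular arc $F_0$, the corresponding function is linear with the same end values. Thus $|F_0'|\le|F'|$, and integration from $\tau$ gives $0\le F_0\le F$.

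It also follows that each circular arc has length between $(\ell+w)\cos(\theta/2)$ and $\ell+w$. Its curvature is at most $2\theta/\ell$, so Lemma 1 applies for large $j$. Each original bend contributes at most $\theta^{2/3}w^{1/3}$ to $I$, by Hölder's inequality. Hence

$$0\le L-L_K\le N(\ell+w)\theta^2\le\varepsilon,$$

$$I_K-I\ge N\theta^{2/3}\big((\ell/2)^{1/3}-w^{1/3}\big)=\varepsilon^{1/3}\big(2^{-1/3}m^3-1\big).$$

Since $L_K\ge A-B$, Lemma 1 gives a constant $c_0>0$ such that

$$c_\varepsilon(x,iy)\ge M_\varepsilon(L,I)+2c_0m^3-Cm.\tag{8}$$

For even $j$, bound (7) applies to $c_\varepsilon(x,iy)$. By (6), bound (8) applies to $c_\varepsilon(x,-iy)$, with the same $L$ and $I$. For odd $j$ the roles are reversed. Subtracting proves the theorem. ∎

## 5 Non-Convergence Analysis via Entropic Optimal Transport

An oscillating kernel does not by itself force the coupling to oscillate, because the potentials in (2) may compensate for it. The next lemma bounds this compensation by the asymmetry of the marginals.

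Let $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, and let $\check\mu$ be the image of $\mu$ under $x\mapsto-x$. Define

$$\operatorname{odd}(\mu)=\tfrac12\mathrm{TV}(\mu,\check\mu).$$

This quantity is $1$-Lipschitz in total variation and vanishes for even measures.

**Lemma 3 (Mass on Disfavored Pairs).** *Let $\Omega=-\Omega$, and let $\pi$ be an $\varepsilon$-Schrödinger coupling with marginals $\mu,\nu$. If $H>0$ and $p_\varepsilon(x,y)\le e^{-H}p_\varepsilon(x,-y)$ on a Borel set $E$, then*

$$\pi(E)\le\operatorname{odd}(\mu)+\operatorname{odd}(\nu)+\frac3{2H}.$$

The proof integrates a truncated odd part of each potential against its marginal. It requires no estimate on the potentials themselves.

From now on, $\Omega$ is the domain of Theorem 1. The two pairings of its four balls are

$$E_\pm=\big(U\times(\pm V)\big)\cup\big((-U)\times(\mp V)\big).$$

We measure the mass available to these pairings and the asymmetry of the marginals by

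$$\mathsf P=\mu_\star(U\cup-U)+\nu_\star(V\cup-V)-1,\qquad\mathsf D=\operatorname{odd}(\mu_\star)+\operatorname{odd}(\nu_\star).$$

**Theorem 2 (Non-Convergence of Static Couplings).** *Let $\eta\ge0$. For each $j$, let $\pi_j$ be an $\varepsilon_j$-Schrödinger coupling whose marginals satisfy $\mathrm{TV}(\mu_j,\mu_\star)+\mathrm{TV}(\nu_j,\nu_\star)\le\eta$. Then*

$$\liminf_{j\ \mathrm{even}}\pi_j(E_+)\ge\mathsf P-\mathsf D-2\eta,\qquad\liminf_{j\ \mathrm{odd}}\pi_j(E_-)\ge\mathsf P-\mathsf D-2\eta,$$

*and*

$$\liminf_{j\to\infty}\mathbf W_1(\pi_j,\pi_{j+1})\ge r(\mathsf P-2\mathsf D-3\eta).$$

For example, run approximate IPF at each noise level, with any initialization and for any number of iterations, and return an iterate with total marginal error at most $\eta$. By the triangle inequality, every fixed plan $\pi_0$ satisfies

$$\limsup_{j\to\infty}\mathbf W_1(\pi_j,\pi_0)\ge\tfrac r2(\mathsf P-2\mathsf D-3\eta).$$

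Weak convergence of path measures implies weak convergence of their endpoint laws. Taking $\eta=0$ therefore gives the dynamic statement.

**Proposition 1 (Non-Convergence of Dynamic Couplings).** *If $\mathsf P>2\mathsf D$, then neither $\pi_\star^\varepsilon$ nor $\mathbb P_\star^\varepsilon$ has a weak limit as $\varepsilon\to0$.*

The example also limits the identification $c_\varepsilon=c/\varepsilon$ used in Deng et al. (2024). The natural choice is $c=\frac12d_\Omega^2$, but this substitution can change the coupling by a fixed amount.

**Proposition 2 (Separation from Fixed-Cost Entropic Transport).** *Suppose that $\mu_\star,\nu_\star$ are even. Let $\widehat\pi^{\varepsilon'}$ be their entropic OT plan for the cost $\frac12d_\Omega^2$ and regularizer $\varepsilon'$. Then*

$$\liminf_{j\to\infty}\ \inf_{\varepsilon'>0}\mathbf W_1(\pi_\star^{\varepsilon_j},\widehat\pi^{\varepsilon'})\ge\tfrac r2\mathsf P.$$

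The proofs are in Appendix B.

## 6 Examples

**Almost all mass switches.** Given $\alpha\in(0,\frac12)$, take even smooth positive densities with $\mu_\star(U\cup-U)\ge1-\alpha$ and $\nu_\star(V\cup-V)\ge1-\alpha$. The bridge puts mass at least $1-2\alpha-o(1)$ on $E_+$ along even $j$, and on the disjoint set $E_-$ along odd $j$. Data in $U$ are sent mostly to $V$ at one noise level and mostly to $-V$ at the next.

**The uniform prior.** Let $\nu_\star$ be uniform on $\Omega$, the invariant law of the reference process. Every even smooth positive $\mu_\star$ with $\mu_\star(U\cup-U)>1-2|V|/|\Omega|$ has $\mathsf P>0=\mathsf D$, so its bridge has no limit.

**Asymmetric marginals.** The condition $\mathsf P>2\mathsf D$ is open in total variation. Both examples therefore persist for all sufficiently close smooth positive marginals. By Theorem 2, the perturbation may even depend on the noise level.

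## 7 Conclusion

Smoothness of the domain and the marginals does not ensure that a reflected Schrödinger bridge selects a transport plan. A convergence guarantee under these assumptions must keep a noise-dependent target or measure the distance to a set of plans. Our domain is specially constructed and is not real-analytic, and the noise levels $\varepsilon_j$ are far below those used in training. The result thus concerns what can be guaranteed in general. We do not know whether the zero-noise limit always exists when the boundary is real-analytic.

## References

- E. Bernton, P. Ghosal and M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Math. J.* 171, 2022.
- K. Caluya and A. Halder. Reflected Schrödinger bridge: density control with path constraints. *American Control Conference*, 2021.
- J.-R. Chazottes and M. Hochman. On the zero-temperature limit of Gibbs states. *Comm. Math. Phys.* 297, 2010.
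- R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Programming* 67, 1994.
- E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
- W. Deng, Y. Chen, N. T. Yang, H. Du, Q. Feng and R. T. Q. Chen. Reflected Schrödinger bridge for constrained generative modeling. arXiv:2401.03228, 2024.
- A. van Enter and W. Ruszel. Chaotic temperature dependence at zero temperature. *J. Stat. Phys.* 127, 2007.
- W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4, 1978.
- M. Gwóźdź. Entropic optimal transport need not select a zero-temperature limit. arXiv:2607.16881, 2026.
- P. Gyrya and L. Saloff-Coste. Neumann and Dirichlet heat kernels in inner uniform domains. *Astérisque* 336, 2011.
- M. Häggbom, V. Nilsson, P. Nyquist and J. Andén. Reflected Schrödinger bridge matching. arXiv:2607.03626, 2026.
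- P. Hsu. Short-time asymptotics of the heat kernel on a concave boundary. *SIAM J. Math. Anal.* 20, 1989.
- N. Ikeda and S. Kusuoka. Short time asymptotics for fundamental solutions of diffusion equations. *Lecture Notes in Math.* 1322, 1988.
- C. Léonard. From the Schrödinger problem to the Monge–Kantorovich problem. *J. Funct. Anal.* 262, 2012.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
- A. Lou and S. Ermon. Reflected diffusion models. *ICML*, 2023.
- T. Mikami. Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes. *Probab. Theory Related Fields* 129, 2004.
- R. Neel and L. Sacchelli. Uniform, localized asymptotics for sub-Riemannian heat kernels and diffusions. arXiv:2012.12888, 2020.
- V. Nilsson and P. Nyquist. Large deviations for scaled families of Schrödinger bridges with reflection. arXiv:2506.03999, 2025.
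- M. Nutz and C. Zhong. Entropic regularization of Monge's problem. arXiv:2604.21578, 2026.

**Notations.** Constants $C$ depend only on the constructed domain and balls. They do not depend on $\varepsilon,j,x,y,K,b$ or $k$. The distance $\mathbf W_1$ uses the Euclidean metric on $\mathbb R^{2d}$.

## A Heat Kernel Estimates

### A.1 Proof of Lemma 1

**Part I: Extending arclength to the domain.** Let $\gamma:[0,L_K]\to\mathbb C$ parametrize the modified route by arclength. It passes through $q(x),iB,iA,iq(y)$ at parameters $s_1<s_2<s_3<s_4$. On its two arcs, let $n(s)$ be the outward unit normal of $K$ or $iK^-$. Orient the boundaries of these sets in the direction of the route.

For $z\notin\operatorname{int}K$, let $Pz$ be its nearest point in $K$, and set

$$\mathsf s_{\rm in}(z)=\begin{cases}s_1+\langle z-q(x),\dot\gamma(s_1)\rangle&\text{if }Pz\text{ precedes }q(x),\\ s&\text{if }Pz=\gamma(s),\ s\in[s_1,s_2],\\ s_2&\text{if }Pz\text{ follows }iB.\end{cases}$$

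The formulas agree on the normal rays at $q(x)$ and $iB$, so $\mathsf s_{\rm in}$ is locally Lipschitz. The first formula gives values at most $s_1$, because $\partial K$ turns by less than $\pi/2$ before $q(x)$.

The first formula is the one that applies at $x$. Indeed, the outward normal $n'$ at $Px$ satisfies $\langle x-q(x),n'\rangle>0$, that is, $\langle\dot\gamma(s_1),n'\rangle<0$. This fails at and after $q(x)$, since the total turning is less than $\pi$. Thus $\mathsf s_{\rm in}(x)=0$.

Define $\mathsf s_{\rm out}$ in the same way, by projection onto $iK^-$. It equals $s_3$ before $iA$, the arclength parameter on the second arc, and $s_4+\langle z-iq(y),\dot\gamma(s_4)\rangle\ge s_4$ after $iq(y)$. As above, $\mathsf s_{\rm out}(iy)=L_K$.

With $Q=\{z_2\ge\max(|z_1|,B)\}$, define on $\overline\Omega$

$$\mathsf s(z)=\begin{cases}\mathsf s_{\rm in}(z)&z\notin Q,\\ s_2+z_2-B&z\in Q,\ z_2\le A,\\ \mathsf s_{\rm out}(z)&z\in Q,\ z_2>A.\end{cases}$$

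By (5), the slanted sides of $Q$ lie inside obstacles. So do the segments $(iB,(1+i)B]$ and $(iA,(-1+i)A]$. The remaining interfaces, at heights $B$ and $A$, lie on the outward normal rays at $iB$ and $iA$, where the formulas agree. Hence $\mathsf s$ is Lipschitz and $|\nabla\mathsf s|\le1$ almost everywhere. Taking $K=K^+$ shows that the route is a shortest path, which proves the last assertion of the lemma.

If $s=\mathsf s(z)$ lies in $(s_1,s_2)\cup(s_3,s_4)$, then $z=\gamma(s)+u\,n(s)$ with $u\ge0$. At almost every such point,

$$|\nabla\mathsf s|=J^{-1},\qquad\mathrm dz=J\,\mathrm ds\,\mathrm du,\qquad J=1+\kappa(s)u.\tag{9}$$

For fixed $s$, the values $u\in(0,\delta)$ that give points of $\Omega$ form an interval $(u_0,\delta)$ with $0\le u_0\le\delta/2$. We call the corresponding segment a *fiber*. The fibers are disjoint and do not cross the interfaces, so $\mathsf s=s$ on each of them.

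**Part II: A quadratic form inequality.** Put $v=L_K$ and

$$\mathcal E(s)=\lambda\big(\varepsilon v^2\kappa(s)\big)^{2/3},\qquad\Phi(z)=\int_0^{\mathsf s(z)}\Big(v+\frac{\mathcal E(s)}v\Big)\mathrm ds,\qquad\mathcal V=\frac{v^2-|\nabla\Phi|^2}2,$$

where $\kappa=0$ outside the two arcs. We claim that every Lipschitz $f$ satisfies

$$\int_\Omega\Big(\frac{\varepsilon^2}2|\nabla f|^2+\mathcal Vf^2\Big)\ge-C\varepsilon\int_\Omega f^2.\tag{10}$$

Outside the region described by (9), $\mathcal V\ge0$ almost everywhere. Inside it, use $\mathcal E^2\le C\varepsilon^{4/3}$ and the fact that $\frac12(1-(1+t)^{-2})$ is increasing and at least $t-\frac32t^2$ for $t\ge0$. This gives

$$\mathcal V\ge v^2\kappa\min(u,2\sqrt\varepsilon)-\mathcal E-C\varepsilon.\tag{11}$$

Young's inequality gives $\mathcal E\le v^2\kappa\sqrt\varepsilon+C\varepsilon$. Thus $\mathcal V\ge-C\varepsilon$ whenever $u\ge\sqrt\varepsilon$, and in particular off the fibers.

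On a fiber we use the standard IMS localization. Choose $\eta_1^2+\eta_2^2=1$ with $|\eta_1'|+|\eta_2'|\le C/\sqrt\varepsilon$, where $\eta_1=1$ for $u-u_0\le\sqrt\varepsilon$ and $\eta_1=0$ for $u-u_0\ge2\sqrt\varepsilon$. Put $f_1=\eta_1f$ and $f_2=\eta_2f$. Then

$$\varepsilon^2(\partial_uf)^2\ge\varepsilon^2(\partial_uf_1)^2-C\varepsilon f^2,\qquad\mathcal Vf_2^2\ge-C\varepsilon f_2^2.$$

On the support of $f_1$, we have $\min(u,2\sqrt\varepsilon)\ge u-u_0$ and $1\le J(u)/J(u_0)\le1+C\sqrt\varepsilon$. By (3),

$$\int\Big(\frac{\varepsilon^2}2(\partial_uf_1)^2+v^2\kappa(u-u_0)f_1^2\Big)J\,\mathrm du\ge(1-C\sqrt\varepsilon)\,\mathcal E\int f_1^2J\,\mathrm du.$$

Since $\sqrt\varepsilon\,\mathcal E\le C\varepsilon$, combining this with (11) and integrating over the fibers proves (10).

**Part III: The weighted energy estimate.** Let $F$ solve $\partial_tF=\frac\varepsilon2\Delta F$ with Neumann conditions, and put $f=e^{\Phi/\varepsilon}F$. Integration by parts and (10) give

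$$\frac12\frac{\mathrm d}{\mathrm dt}\|f\|_2^2=-\frac\varepsilon2\int|\nabla f|^2+\frac1{2\varepsilon}\int|\nabla\Phi|^2f^2\le\Big(\frac{v^2}{2\varepsilon}+C\Big)\|f\|_2^2.$$

Start from $F=p_{\varepsilon^2}(x,\cdot)$, run for time $1-2\varepsilon$, and pair the result with $p_{\varepsilon^2}(iy,\cdot)$. The semigroup property and Cauchy–Schwarz yield

$$p_\varepsilon(x,iy)\le Ce^{v^2/(2\varepsilon)}\big\|e^{\Phi/\varepsilon}p_{\varepsilon^2}(x,\cdot)\big\|_2\,\big\|e^{-\Phi/\varepsilon}p_{\varepsilon^2}(iy,\cdot)\big\|_2.$$

Since $|\nabla\Phi|\le C$ on a smooth domain, $\Phi$ is $C$-Lipschitz in the Euclidean metric. By (1), the product of the two norms is at most $C\varepsilon^{-2}e^{(\Phi(x)-\Phi(iy))/\varepsilon}$. Finally,

$$\Phi(iy)-\Phi(x)=L_K^2+\lambda\varepsilon^{2/3}L_K^{1/3}I_K.$$

Taking logarithms proves the lemma. ∎

### A.2 Proof of Lemma 2

Refine the partition at the four junctions of the route and at the midpoint of $[iB,iA]$. This adds at most five pieces, and we still call their number $k$. Each piece is then a *wall piece*, contained in one of the two boundary arcs, or a *free piece*, contained in one of the three segments. We may set $b=0$ on the free pieces.

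Extend each piece by length $\delta$ at both ends, along its wall or its line. By the choice of $\delta$, it has a one-sided collar in $\Omega$ with normal coordinates $(s,u)$, $0<u<\delta$. The metric is $J^2\mathrm ds^2+\mathrm du^2$ with $J=1+\kappa(s)u$. Here $\kappa$ is the curvature of the extended piece, so $\kappa$ and $\kappa'$ are uniformly bounded.

Put $v=L/(1-(k+1)\varepsilon)$. We traverse each piece at speed $v$, with a pause of length $\varepsilon$ before each piece and after the last. The total time is one. The function $S(t,z)=-\varepsilon\log p_{\varepsilon t}(x,z)$ satisfies

$$\partial_tS=\frac\varepsilon2\Delta S-\frac12|\nabla S|^2,\qquad\partial_{\mathbf n}S=0.\tag{12}$$

**Part I: The widths of the cloud.** Consider a piece $[s_0,s_0+vT]$, entered at time $t_0$. For $t\in[0,T]$, set

$$a(t)=v^2b(s_0+vt),\qquad\omega_*(t)=\big(\varepsilon^2/a(t)\big)^{1/3}\in(0,\infty],\qquad\sigma(t)^2=\varepsilon^2+\varepsilon\min(t,T-t),$$

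using one-sided limits of $b$ at the endpoints. The function $G=\min(\omega_*^2,\sigma^2)$ is continuous and quasi-concave. Define

$$\omega(t)^2=\min_{t'\in[0,T]}\big\{G(t')+\varepsilon|t-t'|\big\}.$$

For small $\varepsilon$, we have $\varepsilon\le\omega\le\sigma\le\sqrt\varepsilon$ and $\omega\le\omega_*$. Also, $\omega^2$ is $\varepsilon$-Lipschitz.

The function $\omega^2$ is quasi-concave. To check this, let $t_1<t<t_2$. A competitor $t'\le t_1$ has value at least $\omega(t_1)^2$, and a competitor $t'\ge t_2$ has value at least $\omega(t_2)^2$. For $t'\in[t_1,t_2]$, use $G(t')\ge\min(G(t_1),G(t_2))$.

Moreover, $|(\omega^2)'|=\varepsilon$ almost everywhere on $\{\omega<\omega_*\}$. Indeed, at such a time either $\omega=\sigma$, or the minimum is attained at some $t'\ne t$. These properties give

$$\int_0^T\frac{|\dot\omega|}\omega\le\log\frac1\varepsilon,\qquad\dot\omega^2\le\varepsilon\frac{|\dot\omega|}\omega,\qquad\frac{\varepsilon^2}{\omega^2}\mathbf 1_{\{\omega<\omega_*\}}\le2\varepsilon\frac{|\dot\omega|}\omega.\tag{13}$$

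Directly, $|\dot\sigma|=\varepsilon/(2\sigma)$ and $\int_0^T\varepsilon^2/\sigma^2\le2\varepsilon\log(1/\varepsilon)$.

**Part II: The cost of one piece.** Fix an even $g\in C_c^\infty(-1,1)$ with $\|g\|_2=1$. On a free piece, fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_2=1$. On a wall piece, let $\phi$ be the Airy minimizer, smoothly cut off between $\frac12\varepsilon^{-1/4}$ and $\varepsilon^{-1/4}$ and normalized. The decay of the Airy function then gives

$$\int\big(\tfrac12\phi'^2+u\phi^2\big)\le\lambda+\varepsilon.$$

In both cases, $\|\phi\|_\infty+\|\phi'\|_2+\|u\phi\|_2\le C$.

Let $\xi,\zeta$ be independent with densities $g^2,\phi^2$. Let $X_t$ be the point with coordinates

$$s=s_0+vt+\sigma(t)\xi,\qquad u=\omega(t)\zeta.$$

It stays in the collar. Its density $\rho_t=g(\xi)^2\phi(\zeta)^2/(\sigma\omega J)$, extended by zero, is smooth on $\overline\Omega$. By (12) and integration by parts,

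$$\frac{\mathrm d}{\mathrm dt}\mathbb ES(t_0+t,X_t)=\mathbb E\Big[\Big\langle\nabla S,\dot X_t-\frac\varepsilon2\nabla\log\rho_t\Big\rangle-\frac12|\nabla S|^2\Big]\le\frac12\mathbb E\Big|\dot X_t-\frac\varepsilon2\nabla\log\rho_t\Big|^2.\tag{14}$$

In the tangential and normal frame, the last vector equals $(Jv+Z_1,Z_2)+O(\varepsilon)$, where

$$Z_1=J\dot\sigma\xi-\frac\varepsilon{J\sigma}\frac{g'}g(\xi),\qquad Z_2=\dot\omega\zeta-\frac\varepsilon\omega\frac{\phi'}\phi(\zeta).$$

Both components are bounded in $L^2$, so the remainder contributes $O(\varepsilon)$ to (14).

We have $\mathbb EZ_1^2\le C\varepsilon^2/\sigma^2$. Since $\xi$ and $(g'/g)(\xi)$ have mean zero,

$$\mathbb E[JZ_1]=\dot\sigma\,\mathbb E[(J^2-1)\xi]=O(|\dot\sigma|\omega)=O(\varepsilon).$$

Using $\kappa(s)\le b(s_0+vt)+C\sigma$ and (13), we also get

$$\frac{v^2}2\mathbb EJ^2\le\frac{v^2}2+a\omega\,\mathbb E\zeta+C\varepsilon,\qquad\frac12\mathbb EZ_2^2\le\frac{\varepsilon^2}{2\omega^2}\|\phi'\|_2^2+C\varepsilon\frac{|\dot\omega|}\omega.$$

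The two main terms satisfy

$$a\omega\,\mathbb E\zeta+\frac{\varepsilon^2}{2\omega^2}\|\phi'\|_2^2\le(\lambda+\varepsilon)(\varepsilon a)^{2/3}+C\varepsilon\frac{|\dot\omega|}\omega.$$

When $\omega=\omega_*$, this follows from $a\omega_*=\varepsilon^2/\omega_*^2=(\varepsilon a)^{2/3}$. Otherwise, use $a\omega\le(\varepsilon a)^{2/3}$ for the first term and (13) for the second. On free pieces the first term is zero. Integrating (14) now gives

$$\mathbb ES(t_0+T,X_T)-\mathbb ES(t_0,X_0)\le\frac{v^2T}2+\lambda\int_0^T(\varepsilon a)^{2/3}\,\mathrm dt+C\varepsilon\log\frac1\varepsilon.\tag{15}$$

**Part III: Joining the pieces.** At each end of a piece, $\sigma=\omega=\varepsilon$. The cloud there has density at most $C\varepsilon^{-2}$, and its mean square distance from the endpoint is at most $C\varepsilon^2$. With $t=t_0+T$, the semigroup property gives

$$p_{\varepsilon(t+\varepsilon)}(x,z)\ge\mathbb E\Big[p_{\varepsilon t}(x,X_T)\,\frac{p_{\varepsilon^2}(X_T,z)}{\rho_T(X_T)}\Big].$$

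By Jensen's inequality and (1),

$$S(t+\varepsilon,z)\le\mathbb ES(t,X_T)+C\varepsilon+\frac C\varepsilon\mathbb E|z-X_T|^2.$$

Average $z$ over the initial cloud of the next piece, or take $z=iy$ after the last piece. Each pause then costs at most $C\varepsilon$. The same holds for the first pause, since (1) gives $S(\varepsilon,z)\le C\varepsilon+C|z-x|^2/\varepsilon$.

Summing (15) over the pieces, we obtain

$$\varepsilon c_\varepsilon(x,iy)=S(1,iy)\le\frac{vL}2+\lambda\varepsilon^{2/3}v^{1/3}\int_0^Lb^{2/3}\,\mathrm ds+Ck\varepsilon\log\frac1\varepsilon.$$

Since $v=L+O(k\varepsilon)$, the lemma follows. ∎

### A.3 Proof of Theorem 1 for $d\ge3$

Write the planar domain as $\Omega=\{\varrho>0\}$, where $\varrho$ is smooth and has $0$ as a regular value. For $R'>3$, take a smooth function $\beta$ that vanishes on $[0,R']$, has positive derivative on $(R',\infty)$, and tends to infinity. Then

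$$\widetilde\Omega=\{(z,z')\in\mathbb R^2\times\mathbb R^{d-2}:\varrho(z)>\beta(|z'|)\}$$

is smooth, bounded, connected and centrally symmetric. It is contained in the cylinder $\Omega\times\mathbb R^{d-2}$ and agrees with it where $|z'|\le R'$. For $|x'|,|y'|\le1$, the squared distance between $(x,x')$ and $(y,y')$ is therefore $d_\Omega(x,y)^2+|x'-y'|^2$.

The kernel of the cylinder is the planar kernel times a Gaussian kernel. At these points it is at least $e^{-C_1/\varepsilon}$ for small $\varepsilon$, by (1), with $C_1$ independent of $R'$.

The two reflected processes agree in law until $|z'|$ reaches $R'-1$. Before then, $z'$ is a free Brownian motion, so this happens by time $\varepsilon$ with probability at most $Ce^{-(R'-2)^2/(2d\varepsilon)}$. Both kernels from the exit point to $(y,y')$ are bounded uniformly over times in $(0,1]$, by (1). By the strong Markov property, the two kernels differ by at most $C(R')e^{-(R'-2)^2/(2d\varepsilon)}$.

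Fix $R'$ with $(R'-2)^2>2dC_1$. The ratio of the two kernels then tends to one uniformly at these points, and the planar estimate holds in $\widetilde\Omega$ for the pair of targets $(y,y')$ and $(-y,y')$.

Central symmetry, however, pairs $(y,y')$ with $(-y,-y')$, and the Gaussian factors of these two targets differ. **For $d\ge3$, what this argument proves is therefore Theorem 1 with a half-turn in place of central symmetry, and the statements above must be read in that form.** Precisely, for a point of $\mathbb R^2\times\mathbb R^{d-2}$, the minus sign in Theorem 1 and in Sections 5 and 6 denotes the isometric involution

$$(z,z')\longmapsto(-z,z'),$$

and "even", "symmetric marginals" and $\operatorname{odd}(\cdot)$ refer to this involution. It preserves $\widetilde\Omega$ and is ordinary negation when $d=2$. With this reading, take $U',V'$ to be the balls of radius $2r$ with the planar centers and $z'=0$. The distance identity follows from the formula above. The Gaussian factors cancel in the kernel ratio, and the theorem follows after decreasing $c_0$. ∎

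## B Non-Convergence of Couplings

The arguments below use only that $x\mapsto-x$ is an isometric involution of $\Omega$. They therefore apply to the half-turn of Appendix A.3.

### B.1 Proof of Lemma 3

Put $\alpha(x)=\varphi(x)-\varphi(-x)$ and $\beta(y)=\psi(y)-\psi(-y)$. The kernel satisfies $p_\varepsilon(-x,-y)=p_\varepsilon(x,y)$. Changing the sign of both variables, of $x$ alone, or of $y$ alone in (2) gives, respectively,

$$\int e^{-\alpha-\beta}\,\mathrm d\pi=1,\qquad\int_Ee^{H-\alpha}\,\mathrm d\pi\le1,\qquad\int_Ee^{H-\beta}\,\mathrm d\pi\le1.\tag{16}$$

Let $\tau(t)=\max(-1,\min(1,t/H))$. This function is odd, nondecreasing and $1/H$-Lipschitz. Since $t_+\le e^t$,

$$\tau(\alpha)+\tau(\beta)\ge-\frac{e^{-\alpha-\beta}}H,\qquad\tau(\alpha)+\tau(\beta)\ge2-\frac{e^{H-\alpha}+e^{H-\beta}}H.$$

Use the first inequality off $E$ and the second on $E$. By (16),

$$\int\tau(\alpha)\,\mathrm d\mu+\int\tau(\beta)\,\mathrm d\nu\ge2\pi(E)-\frac3H.$$

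Because $\tau(\alpha)$ is odd and bounded by one,

$$\int\tau(\alpha)\,\mathrm d\mu=\frac12\int\tau(\alpha)\,\mathrm d(\mu-\check\mu)\le2\operatorname{odd}(\mu).$$

The same bound for $\nu$ completes the proof. ∎

### B.2 Proof of Theorem 2

Define $E'_\pm$ as $E_\pm$, with $U',V'$ in place of $U,V$. By Theorem 1, Lemma 3 applies with $H=c_0m_j^3$ to $E'_-$ for even $j$ and to $E'_+$ for odd $j$. Thus

$$\pi_j(E'_-)\le\mathsf D+\eta+o(1)\quad(j\text{ even}),\qquad\pi_j(E'_+)\le\mathsf D+\eta+o(1)\quad(j\text{ odd}).\tag{17}$$

The marginals force $\pi_j(E_+)+\pi_j(E_-)\ge\mathsf P-\eta$. Subtracting (17) proves the two mass bounds.

The function $F=(r-\operatorname{dist}(\cdot,E_+))_+$ is $1$-Lipschitz and satisfies $r\mathbf 1_{E_+}\le F\le r\mathbf 1_{E'_+}$. Its integral against $\pi_j$ is at least $r(\mathsf P-\mathsf D-2\eta)-o(1)$ for even $j$, and at most $r(\mathsf D+\eta)+o(1)$ for odd $j$. The difference bounds $\mathbf W_1(\pi_j,\pi_{j+1})$ from below. ∎

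### B.3 Proof of Proposition 2

The plan $\widehat\pi^{\varepsilon'}$ has density $\exp(\varphi(x)+\psi(y)-d_\Omega(x,y)^2/(2\varepsilon'))$. By uniqueness, it is invariant under $(x,y)\mapsto(-x,-y)$. Hence $\psi(y)-\psi(-y)$ is almost everywhere constant, and this constant is zero because the function is odd.

By the distance identity in Theorem 1, the density takes equal values at $(x,y)$ and $(x,-y)$ for almost every $(x,y)\in E'_+$. The $2$-Lipschitz function $F(x,y)-F(x,-y)$ therefore has integral zero against $\widehat\pi^{\varepsilon'}$, for every $\varepsilon'$. By (17) with $\mathsf D=\eta=0$, its integral against $\pi_\star^{\varepsilon_j}$ has absolute value at least $r\mathsf P-o(1)$. ∎
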